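# Limits of steplength management in Armijo steepest descent under the Kurdyka-Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much steepest descent can gain from the choice of steplengths when every step must pass the Armijo test. For each Armijo parameter and each Łojasiewicz exponent $\theta\in[\frac12,1)$ we construct a quasiconvex $C^{1,1}$ function of four variables, with an open set of starting points, on which no sequence of accepted steplengths beats the classical convergence rate. On the same functions a cycle of three gradient steps which ignores the test converges linearly with a universal factor. For strongly convex functions of four variables with condition number $\kappa$, we prove a worst-case lower bound of order $\kappa^{1/3}\log(1/\varepsilon)$ for all accepted steplengths. We also construct a smooth convex function on which, from an open set, all accepted steplengths give sublinear convergence of the iterates. If the dimension may grow with $\kappa$, monotonicity alone can force order $\kappa^{3/4}$ steps.

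**Key words:** Steepest descent, Armijo test, memorized steplength, Kurdyka-Łojasiewicz inequality, lower bound, nonmonotone method.

## 1 Introduction

Absil *et al.* [1] proved that bounded iterates of descent methods satisfying a strong descent condition converge on analytic functions. Noll and Rondepierre [13] extended this to backtracking linesearch on $C^1$ functions with the Kurdyka-Łojasiewicz (KL) property. They also asked how steplengths should be managed from one linesearch to the next, and justified a memorized steplength for $C^{1,1}$ functions. The usual KL argument [4] gives these methods the same rate as a small constant steplength. Can a better management, with the same acceptance test, guarantee more?

Slow convergence is classical for particular rules such as exact linesearch [2]. Quadratic examples cannot settle the question, however. On a strictly convex quadratic in $\mathbb R^n$, the inverse eigenvalues, taken in increasing order, pass the Armijo test with parameter $\frac12$ and reach the minimizer in at most $n$ steps. Lower bounds for general first-order methods [12, 16] need a growing dimension. The recent sharp lower bounds for gradient descent [9, 11] concern schedules fixed in advance.

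Without the acceptance test, the choice of steplengths matters a great deal. It accelerates gradient descent on smooth convex functions [3, 5], and it gives nearly linear convergence under fourth-order growth [6]. The closest work to ours is by Kelner *et al.* [10]. On sums of finitely many non-interacting well-conditioned functions, they obtain a polylogarithmic dependence on the condition number, and they show that exact linesearch and constant steps cannot match it. Nonmonotone tests have also long been used in practice [8, 14]. To our knowledge, it has not been shown that the Armijo test excludes such gains for *all* steplength rules.

Here we prove this in dimension four. For quasiconvex $C^{1,1}$ functions, the classical KL rates are exactly the best that accepted steplengths can guarantee (Theorem 1 and Corollary 1). For convex functions, accepted steplengths can guarantee neither a polylogarithmic dependence on the condition number nor linear convergence of the iterates (Theorems 2 and 3). Our functions depend on the Armijo parameter, but not on the steplength rule. The bounds hold from open sets of starting points, even for rules which are randomized, have unlimited memory, or know the whole objective. The test is the cause of the slowdown, because the functions of Theorems 1 and 2 are minimized in a logarithmic number of gradient steps once it is dropped.

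Section 2 fixes the class of methods. Section 3 gives a criterion under which all accepted steps stay short forever. We apply it to quasiconvex functions in section 4 and to convex functions in section 5. Section 6 drops the test, and section 7 treats growing dimension.

## 2 Armijo sequences and the Kurdyka-Łojasiewicz condition

We leave the management of the steplength completely open.

---

**Algorithm 1** Steepest descent with arbitrary steplength management.

**Parameter:** $0<\gamma<1$.

1. Choose $z^1$ and put $j=1$.
2. Stop if $\nabla f(z^j)=0$. Otherwise choose, by any means, $t_j>0$ with
$$f(z^j)-f\big(z^j-t_j\nabla f(z^j)\big)\ \ge\ \gamma t_j\|\nabla f(z^j)\|^2. \tag{1}$$
3. Put $z^{j+1}=z^j-t_j\nabla f(z^j)$, increase $j$, and return to step 2.

---

**Definition 1.** A step satisfying (1) is an *Armijo step*. Any sequence which algorithm 1 can produce is an *Armijo sequence*.

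*Remark 1.* This covers algorithms 1 and 2 of [13] with direction $-\nabla f$, and the Wolfe and Goldstein linesearches along that direction. It also covers the serious steps of a trust-region method which uses the Cauchy point, with arbitrary model Hessians and radius updates. Indeed, the predicted decrease at the Cauchy point is at least $\frac12t\|\nabla f\|^2$, so an acceptance threshold $2\gamma$ implies (1). Other gradient oriented directions are not covered.

All our functions have minimum value $0$, attained only at the origin. The KL condition there reads
$$\varphi'(f(z))\,\|\nabla f(z)\|\ge1\qquad\text{for } z\neq0\text{ near }0, \tag{2}$$
where $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ has a continuous positive derivative at positive arguments. If $\varphi(r)$ can be taken proportional to $r^{1-\theta}$, then $f$ has *Łojasiewicz exponent* $\theta$.

Suppose $\nabla f$ is $L$-Lipschitz. Then the constant steplength $2(1-\gamma)/L$ satisfies (1), and (2) gives
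$$f(z^j)-f(z^{j+1})\ \ge\ \frac{2\gamma(1-\gamma)}{L}\,\varphi'(f(z^j))^{-2}. \tag{3}$$
Backtracking, with or without memory as in [13], satisfies (3) with another constant. The classical rates follow. For $\theta>\frac12$ one has $f(z^j)=O(j^{-1/(2\theta-1)})$. If $\|\nabla f\|^2\ge2\mu f$ everywhere and $\kappa=L/\mu$, then $O(\kappa\log(1/\varepsilon))$ constant steps reduce $f$ by the factor $\varep$, where $\varep=\varepsilon$ denotes the required accuracy. We will reverse inequality (3).

In sections 3 to 6, $\gamma$ is fixed and $B=6/\gamma$. Constants $C,C_1,C_2,\dots$ depend only on $\gamma$, and $C$ may change from line to line. Points of $\mathbb R^4$ are written $z=(x,w)$ with $w\in\mathbb R^3$. We put $\partial_i=\partial/\partial w_i$ and $[r]_+=\max(r,0)$.

## 3 A trapping criterion

The minimizer will lie in the direction of decreasing $x$. Each coordinate $w_i$ has a steep wall on its positive side and unit curvature on its negative side. A periodic force pushes the three coordinates towards their walls in turn.

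At every iterate, some coordinate is being pushed but has not yet entered its wall. This coordinate rules out all steplengths $t\ge1$. Steplengths $t<1$, on the other hand, cannot overshoot, and this will ensure that the next iterate again has such a coordinate. The following lemma provides the forces $m_i$ and upper barriers $b_i$ for the coordinates.

**Lemma 1.** *There exist smooth periodic functions $b_i,m_i:\mathbb R\to\mathbb R$, $i=1,2,3$, such that:*

*(a) for every $s$ there is an index $i$ with $b_i(s)\le0$ and $m_i(s)=2$;*

*(b) $(1-t)b_i(s)+t\,(m_i(s)+2)\le b_i(s+t)$ for all $i$, all $s$ and all $t\in[0,1]$.*

*Proof.* Choose a smooth $2$-periodic function $b$ with $b(s)=15s-10$ on $[0,\frac53]$, and put
$$M(s)=b(s)+\min_{0\le t\le1}\int_0^1b'(s+ut)\,du .$$
Then $M$ is continuous and $2$-periodic, and $(1-t)b(s)+tM(s)\le b(s+t)$ for $t\in[0,1]$. On $[0,\frac23]$ we have $b\le0$ and $M=b+15\ge5$. Hence there is a smooth $2$-periodic function $m\le M-2$ which equals $2$ on $[0,\frac23]$. Put $b_i(s)=b(s-2i/3)$ and $m_i(s)=m(s-2i/3)$. The three corresponding translates of $[0,\frac23]$ cover $\mathbb R$ modulo $2$, which gives (a). ∎

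We fix these functions and set
$$\delta_0=\min\Big\{\frac\gamma{16},\ \frac1{2\|b\|_\infty+4\|b'\|_\infty}\Big\}.$$
Let $0<x_0\le\infty$. Consider positive $C^1$ functions $a,c$ on $(0,x_0)$ with
$$a(0+)=0,\qquad 0\le a'\le\delta_0,\qquad 0\le ac'\le\delta_0c . \tag{4}$$
Let $P$ be the primitive of $a$ with $P(0)=0$, and let $s$ be a primitive of $-1/a$. For an objective $f$ we write $V(z)=f(z)-P(x)$. Unless an argument is shown, $a,c,s$ are evaluated at $x$, and $b_i,m_i$ at $s(x)$.

**Proposition 1.** *Let $f:\mathbb R^4\to\mathbb R$ be quasiconvex, and differentiable where $x>0$. Suppose that the following hold at every point with $0<x<x_0$ and $V\le2Ba^2$, for $i=1,2,3$:*

*(H1) $|\partial_xf-a|\le\delta_0a$;*

*(H2) $\partial_if\ge w_i-c(m_i+1)$, and if $w_i\le0$, then also $\partial_if\le w_i-c(m_i-1)$;*

*(H3) $\|\nabla f\|^2\ge V-a^2$;*

*(H4) $w_i<c$.*

*Put*
$$\mathcal T=\{z:\ 0<x<x_0,\quad V\le Ba^2,\quad w_i\le c\,b_i\ \text{ for } i=1,2,3\}.$$
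*Then every Armijo step $z^+=z-t\nabla f(z)$ from a point $z\in\mathcal T$ satisfies $t<1$, $z^+\in\mathcal T$, and*
$$x-2a(x)\le x^+<x,\qquad s(x^+)\le s(x)+2. \tag{5}$$

*Proof.* A superscript $+$ denotes values at $z^+$.

1) Consider any $0<t\le1$. By (H1), $x^+=x-tua$ with $|u-1|\le\delta_0$. Since $a\le\delta_0x$, we have $x^+>0$. On $[x^+,x]$ the function $a$ takes values between $(1-2\delta_0t)a(x)$ and $a(x)$. Integrating $1/a$, and then $c'/c\le\delta_0/a$, gives
$$|s^+-s-t|\le4\delta_0t,\qquad (1-2\delta_0t)c\le c^+\le c .$$
This proves (5) for such $t$. By convexity of $P$ and the choice of $\delta_0$ we also get
$$P(x)-P(x^+)\le2ta^2,\qquad (a^+)^2\ge(1-4\delta_0t)a^2,\qquad |c^+b_i(s^+)-c\,b_i(s+t)|\le ct. \tag{6}$$

2) We show that the step $t=1$ increases $f$. Choose $i$ as in Lemma 1(a). Then $w_i\le cb_i\le0$, so (H2) gives
$$w_i^+=w_i-\partial_if\ge c\ge c^+ .$$
Thus (H4) fails at $z^+$, which forces $V^+>2B(a^+)^2$. By (6),
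$$f(z^+)-f(z)>\big(2B(1-4\delta_0)-B-2\big)a^2\ge(B/2-2)a^2>0 .$$
By quasiconvexity every $t\ge1$ increases $f$ as well. So an Armijo step has $t<1$.

3) For $t<1$ the barriers are preserved. Using (H2), Lemma 1(b) and (6),
$$w_i^+\le(1-t)w_i+tc(m_i+1)\le c\big((1-t)b_i+t(m_i+1)\big)\le c\,b_i(s+t)-ct\le c^+b_i(s^+).$$

4) Finally, (1), (H3) and (6) give
$$V^+\le V-\gamma t(V-a^2)+2ta^2\le(1-\gamma t)Ba^2+3ta^2=(1-\gamma t/2)Ba^2\le B(a^+)^2 .$$
Hence $z^+\in\mathcal T$. ∎

## 4 Sharpness of the classical rates

We now realize (H1)–(H4). Fix a smooth function $\chi:[0,\infty)\to[0,1]$ which equals $1$ on $[0,2B+2]$ and vanishes on $[2B+3,\infty)$. For $\Lambda\ge0$ and smooth functions $a>0$, $c\ge0$ on $(0,\infty)$, put
$$U(w)=\frac12\|w\|^2+\frac\Lambda2\sum_{i=1}^3[w_i]_+^2,\qquad R(z)=c(x)\,\chi\Big(\frac{U(w)}{a(x)^2}\Big)\sum_{i=1}^3m_i(s(x))\,w_i . \tag{7}$$
Here again $s'=-1/a$, and we set $R=0$ for $x\le0$.

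On each closed orthant of $\mathbb R^3$ we have $U=\frac12\sum\lambda_iw_i^2$ with $\lambda_i\in\{1,1+\Lambda\}$. Second derivatives are understood orthant by orthant. For $d=(\xi,v)\in\mathbb R\times\mathbb R^3$ we write $\|d\|_\lambda^2=\xi^2+\sum\lambda_iv_i^2$.

**Lemma 2.** *Suppose that at some $x>0$ we have $|a'|,|aa''|\le6$ and $|c|,|ac'|,|a^2c''|\le\sigma a$. Then for all $w$ and $d$,*
$$|R|\le C_1\sigma a^2,\qquad|\nabla R^\top d|\le C_1\sigma a\|d\|_\lambda,\qquad|d^\top\nabla^2R\,d|\le C_1\sigma\|d\|_\lambda^2, \tag{8}$$
*where $C_1\ge1$ does not depend on $\Lambda$.*

*Proof.* Put $a_0=a(x)$ and substitute $\tilde x=x+a_0y_0$, $w_i=a_0y_i/\sqrt{\lambda_i}$. Then
$$\frac{R(\tilde x,w)}{a_0^2}=\frac{c(\tilde x)}{a_0}\,\chi\Big(\frac{a_0^2}{2a(\tilde x)^2}\sum_{i=1}^3y_i^2\Big)\sum_{i=1}^3\lambda_i^{-1/2}m_i(s(\tilde x))\,y_i .$$
At $y_0=0$, the first two derivatives of $s(\tilde x)$ and $a(\tilde x)/a_0$ with respect to $y_0$ are bounded by $6$. The factor $c(\tilde x)/a_0$ and its first two derivatives are bounded by $\sigma$. Moreover $\lambda_i^{-1/2}\le1$, and only points with $\sum_{i=1}^3 y_i^2\le4B+6$ matter. So the right hand side and its derivatives of order at most two in $(y_0,\dots,y_3)$ are bounded by $C\sigma$. Undoing the substitution gives (8). ∎

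**Definition 2.** An even function $P\in C^1(\mathbb R)$ with $P(0)=0$ is *admissible* if $a=P'$ is smooth on $(0,\infty)$ and satisfies $0<a'\le\delta_0$ and $|aa''|\le1$ there. We write $P^{-1}$ for its inverse on $[0,\infty)$.

For admissible $P$ and $\sigma>0$, take $c=\sigma a$ and $\Lambda=(4B+4)/\sigma^2$ in (7), and define
$$f(x,w)=P(x)+U(w)-R(x,w). \tag{9}$$
Condition (4) and the hypotheses of Lemma 2 then hold for all $x>0$.

**Lemma 3.** *There is $\sigma_0>0$, depending only on $\gamma$, such that for every admissible $P$ and every $0<\sigma\le\sigma_0$ the function (9) has the following properties.*

*(i) It is $C^1$ with $2(1+\Lambda)$-Lipschitz gradient. Moreover $f\ge\frac12P+U$ and $|\partial_xf-P'|\le\delta_0|P'|$ everywhere.*

*(ii) It is quasiconvex.*

*(iii) It satisfies (2) at every $z\ne0$, with $\varphi=2P^{-1}$.*

*(iv) It satisfies (H1)–(H4) with $x_0=\infty$. The set $\mathcal T$ has interior points arbitrarily close to the origin, and $f\le2P$ on $\mathcal T$.*

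*Proof.* We require $C_1\sigma_0\le\delta_0$, and decrease $\sigma_0$ twice below.

1) The function $R$ vanishes near every point $(0,w)$ with $w\ne0$. By (8), $R$ and $\nabla R$ tend to $0$ at the origin. Hence $f$ is $C^1$. Its piecewise Hessian satisfies
$$|d^\top\nabla^2f\,d|\le2\|d\|_\lambda^2\le2(1+\Lambda)\|d\|^2,$$
which gives the Lipschitz constant. Integrating $(a^2)'\le2\delta_0a$ gives $a^2\le2\delta_0P$, so $|R|\le\delta_0a^2\le\frac12P$. The bound on $\partial_xf$ follows from (8). This proves (i).

2) We show that every critical point of the restriction of $f$ to a line is a strict local minimizer. Such a restriction has no local maximizer, so it is quasiconvex.

The claim is clear at the origin. It is also clear outside the support of $R$, where $f$ is locally strictly convex. So let $x>0$ and $U\le(2B+3)a^2$, and suppose $\nabla f^\top d=0$ for some $d=(\xi,v)\ne0$. Fix any orthant containing $w$, and put $\nu^2=\sum\lambda_iv_i^2$. By Cauchy–Schwarz and (8),
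$$a|\xi|\le|\nabla U^\top v|+|\nabla R^\top d|\le\sqrt{4B+6}\,a\nu+\tfrac12a(|\xi|+\nu).$$
Hence $|\xi|\le C_2\nu$, and in particular $\nu>0$. Therefore
$$d^\top\nabla^2f\,d\ge\nu^2-C_1\sigma(C_2^2+1)\nu^2>0$$
if $\sigma_0$ is small. Both one-sided second derivatives along the line are thus positive. This proves (ii).

3) By (8), $f(x,\cdot)$ is $\frac12$-strongly convex. As $f(x,0)=P(x)$, it follows that
$$\|\nabla_wf\|^2\ge f(x,w)-\min f(x,\cdot)\ge V. \tag{10}$$
Put $h(r)=a(P^{-1}(r))^2=4\varphi'(r)^{-2}$. Then $h'=2a'\circ P^{-1}$ takes values in $(0,1]$. So by (i) and (10),
$$h(f)\le P'(x)^2+[V]_+\le4\|\nabla f\|^2 .$$
This is (iii).

4) Let $x>0$ and $V\le2Ba^2$. Then $U\le(2B+1)a^2$, so the cutoff $\chi$ equals $1$ nearby and
$$\partial_if=w_i+\Lambda[w_i]_+-cm_i .$$
This gives (H2). If $w_i\ge c$, then $U\ge\Lambda\sigma^2a^2/2=(2B+2)a^2$, which is impossible. So (H4) holds. Conditions (H1) and (H3) follow from (i) and (10).

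On $\mathcal T$ we have $f\le P+Ba^2\le(1+2\delta_0B)P\le2P$. For any $x>0$, the point with $w_i=-c(1+\|b\|_\infty)$ for all $i$ has $V\le2a^2$ if $\sigma_0$ is small. It is therefore interior to $\mathcal T$. ∎

**Theorem 1.** *For every $\gamma\in(0,1)$ there are constants $L$ and $C$ with the following property. For each admissible $P$ there is a coercive quasiconvex function $f:\mathbb R^4\to\mathbb R$ with $L$-Lipschitz gradient, which satisfies (2) at every $z\neq0$ with $\varphi=2P^{-1}$. There is also an open set of starting points, accumulating at the minimizer, from which every Armijo sequence is infinite and satisfies*
$$f(z^j)-f(z^{j+1})\ \le\ C\,\varphi'(f(z^j))^{-2}\qquad\text{for all } j. \tag{11}$$

*Proof.* Take (9) with $\sigma=\sigma_0$, and start in the interior of $\mathcal T$. By Lemma 3 and Proposition 1, all iterates lie in $\mathcal T$, so none is critical. Since $V\ge-|R|\ge-\frac12a^2$ whenever $x>0$, a step from $z\in\mathcal T$ satisfies
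$$f(z)-f(z^+)=P(x)-P(x^+)+V-V^+\le(B+3)a^2 .$$
With $h$ as above, $a^2=h(P(x))\le h(f(z))+\frac12a^2$. Hence $a^2\le8\varphi'(f(z))^{-2}$, and (11) follows. ∎

Thus, at every iteration, the best accepted steplength gains at most a constant times what the constant steplength in (3) gains.

**Corollary 1.** *Fix $\gamma\in(0,1)$. In each of the following cases there are a coercive quasiconvex $C^{1,1}$ function on $\mathbb R^4$ and a nonempty open set of starting points from which every Armijo sequence satisfies the stated bound.*

*(a) Given $\theta\in(\frac12,1)$, the function has Łojasiewicz exponent $\theta$, and $f(z^j)\ge\eta\,j^{-1/(2\theta-1)}$. Here $\eta>0$ depends only on $f$ and $z^1$.*

*(b) Given a sufficiently large $\kappa$, the gradient is $L$-Lipschitz, $\|\nabla f\|^2\ge2(L/\kappa)f$ everywhere, and $f(z^{j+1})\ge\frac14(1-C/\kappa)^jf(z^1)$.*

*Proof.* (a) Put $p=1/(1-\theta)>2$ and $a(x)=\alpha x^{p-1}(1+x)^{2-p}$. For small $\alpha>0$ this defines an admissible $P$. Near zero, $P(x)$ has order $x^p$, $\varphi'(r)$ has order $r^{-\theta}$, and $s(x)$ has order $x^{2-p}$. By (5), $s(x^j)\le s(x^1)+2j$, so $x^j$ is at least a positive multiple of $j^{-1/(p-2)}$. Now use $f\ge\frac12P$ and $p/(p-2)=1/(2\theta-1)$.

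(b) Take $P(x)=\frac12\delta x^2$ with $\delta=4L/\kappa$. Then (2) reads $\|\nabla f\|^2\ge\frac12\delta f$. By (5), $x^{j+1}\ge(1-2\delta)x^j$. Since $\frac12P\le f\le2P$ on $\mathcal T$, we obtain
$$f(z^{j+1})\ge\tfrac14(1-4\delta)^jf(z^1). \tag{12}$$
This proves (b). ∎

## 5 Convex functions

The function (9) becomes convex when the periodic force is weak compared with the curvature of $P$. The price is a steeper wall.

**Theorem 2.** *Fix $\gamma\in(0,1)$. For every sufficiently large $\kappa$ there is a $\mu$-strongly convex function on $\mathbb R^4$ with $\kappa\mu$-Lipschitz gradient and minimum value $0$, and a nonempty open set of starting points from which every Armijo sequence satisfies*
$$f(z^{j+1})\ge\tfrac14\big(1-C\kappa^{-1/3}\big)^jf(z^1).$$

*Proof.* Take (9) with $P(x)=\frac12\delta x^2$ and $\sigma=\delta/(2C_1)$, where $\delta$ is small. By (8),
$$d^\top\nabla^2f\,d\ge\delta\xi^2+\sum\lambda_iv_i^2-\tfrac\delta2\|d\|_\lambda^2\ge\tfrac\delta2\|d\|^2 .$$
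Since $f$ is $C^1$, it is strongly convex with $\mu=\delta/2$. The Lipschitz constant in Lemma 3(i), divided by $\mu$, equals
$$\frac4\delta\Big(1+\frac{4C_1^2(4B+4)}{\delta^2}\Big).$$
Choose $\delta$ so that this is $\kappa$. Then $\delta\le C\kappa^{-1/3}$, and the proof of (12) applies unchanged. ∎

By letting the force weaken as $x\to0$, we get a single convex function on which linear convergence is impossible. This function can be made smooth.

**Theorem 3.** *Fix $\gamma\in(0,1)$. There is a convex $C^\infty$ function on $\mathbb R^4$, with unique minimizer $0$ and the KL property, and a nonempty open set of starting points from which every Armijo sequence satisfies*
$$\|z^j\|\ge\big((x^1)^{-2}+4j\big)^{-1/2}. \tag{13}$$
*For each finite $k$ there is also such a function of class $C^k$ which has a Łojasiewicz exponent $\theta<1$.*

*Proof.* 1) Take $P(x)=x^4/4$, so that $a=x^3$ and $s=1/(2x^2)$. Let $c=\alpha x^5\zeta(x)$, where $\zeta\ge0$ is smooth, equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. Define $R$ by (7) with $\Lambda=0$. At $0<x\le1$, Lemma 2 applies with $\sigma=C\alpha x^2$. We may therefore fix $\alpha>0$ so small that
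$$|R|\le\tfrac12x^8,\qquad|d^\top\nabla^2R\,d|\le\tfrac12x^2\|d\|^2\qquad(0<x\le1).$$
Then $P+\frac12\|w\|^2-R$ is convex, and it is $\frac12$-strongly convex in $w$.

2) Let $\psi$ be the convolution of $\max(1,\cdot)$ with an even mollifier supported in $[-1,1]$. It is smooth and convex, equals $1$ on $(-\infty,0]$, and satisfies
$$\psi(r)\ge\max(1,r),\qquad0\le\psi'(r)\le1,\qquad0\le\psi(r)-r\psi'(r)\le1 .$$
Put $W(z)=\sum_i\|z\|^8\psi(w_i/\|z\|^8)$ and $W(0)=0$. The perspective function $(\rho,r)\mapsto\rho\psi(r/\rho)$ is convex and nondecreasing in $\rho>0$, so $W$ is convex. Hence
$$g=P+\tfrac12\|w\|^2-R+W$$
is convex, and it is smooth away from $0$. Near $0$ we have $\|z\|^4/C\le g\le C\|z\|$, and each derivative of $g$ is bounded by a negative power of $\|z\|$.

3) We check Proposition 1 for $g$ with a small $x_0$. Condition (4) holds because $a'=3x^2$ and $ac'/c=5x^2$.

If $V=g-P\le2Bx^6$, then $\frac12\|w\|^2+W\le(2B+1)x^6$. So the cutoff $\chi$ equals $1$ nearby, and $w_i\le W<c$, which is (H4). Since $\|z\|=O(x)$, we also have
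$$\partial_xg=x^3+O(x^5),\qquad\partial_ig=w_i+\psi'(w_i/\|z\|^8)-cm_i+O(x^7).$$
These give (H1) and (H2). Strong convexity in $w$ gives $\|\nabla_wg\|^2\ge V-V(x,0)=V-3x^8$, which implies (H3).

For small $x$, the point with $w_i=-c(1+\|b\|_\infty)$ has $V=O(x^8)$, so it is interior to $\mathcal T$. By (5), every Armijo sequence for $g$ which starts in $\mathcal T$ has $s(x^j)\le s(x^1)+2j$. This implies (13).

4) Let $f=G\circ g$, where $G$ is convex, $G(0)=0$, and $G'>0$ on $(0,\infty)$. Then $f$ is convex and
$$f(z)-f(z^+)\le G'(g(z))\big(g(z)-g(z^+)\big).$$
Hence an Armijo step for $f$ with steplength $t$ is an Armijo step for $g$ with steplength $tG'(g(z))$. So (13) holds for $f$.

Convexity gives $\|\nabla g\|\ge g/\|z\|\ge g^{3/4}/C$ near $0$. Thus $f$ satisfies (2) with $\varphi=C\,(G^{-1})^{1/4}$. By the bounds in 2), the choice $G(r)=\int_0^re^{-1/u}\,du$ makes $f$ of class $C^\infty$. The choice $G(r)=r^q$ with $q$ large makes it of class $C^k$, with exponent $\theta=1-1/(4q)$. ∎

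## 6 Dropping the acceptance test

The functions (9) are easy for steepest descent if it may go uphill.

**Proposition 2.** *Let $f$ be as in Lemma 3. From any $z^1\in\mathbb R^4$, take gradient steps with the cyclically repeated steplengths*
$$\frac1{1+\Lambda},\qquad1,\qquad\frac{x}{P'(x)},$$
*where $x$ is the current first coordinate, and stop if the origin is reached. Then*
$$\|z^j\|\le C(1+\Lambda)\,2^{-j}|x^1|\qquad\text{for all } j\ge3 .$$

*Proof.* By Lemma 3(i), $\partial_xf=uP'(x)$ with $|u-1|\le\delta_0\le\frac1{16}$. So the first two steps do not increase $|x|$, and the third replaces $x$ by $(1-u)x$. Each cycle therefore divides $|x|$ by at least $16$.

Let $\bar x$ be the first coordinate at the start of a cycle, and put $\bar a=|P'(\bar x)|\le|\bar x|$. By (8), during this cycle and afterwards,
$$|\partial_iR|\le C_1\sigma\sqrt{1+\Lambda}\,\bar a\le C_3\bar a .$$
The first step gives $w_i^+\le C_3\bar a/(1+\Lambda)$, whatever the sign of $w_i$. The second step maps $w_i$ to $-\Lambda[w_i]_++\partial_iR$. So after two steps $|w_i|\le2C_3\bar a$.

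If $\bar x=0$, we have reached the origin. Otherwise we now have $\|z\|\le C|\bar x|$, $\|\nabla f\|\le C(1+\Lambda)\bar a$ and $|P'(x)|\ge\bar a/2$. The third step then gives $\|z\|\le C(1+\Lambda)|\bar x|$. The first step of the next cycle increases each $|w_i|$ by at most $C_3\bar a$. Hence
$$\|z^j\|\le C(1+\Lambda)16^{-l}|x^1|\qquad\text{for } j=3l,\ 3l+1,\ 3l+2,\quad l\ge1,$$
and the claim follows. ∎

*Remark 2.* In Corollary 1(b) and Theorem 2 the third steplength is the constant $1/\delta$, and $\Lambda\le\kappa$. From the same starting points, three fixed steplengths thus reduce $f$ by the factor $\varepsilon$ in $O(\log(\kappa/\varepsilon))$ steps. For $\varepsilon\le\frac18$, every Armijo sequence needs at least order $\kappa\log(1/\varepsilon)$ steps in the first case, and order $\kappa^{1/3}\log(1/\varepsilon)$ in the second.

## 7 Higher dimensions

If the dimension may grow, each wall needs to be used only once. The bound on the steplength then follows from monotonicity alone, and we can combine it with the classical Chebyshev argument. Quadratics are used for a related purpose in [15], for schedules fixed in advance. In this section all constants are absolute.

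**Theorem 4.** *There is $\eta>0$ such that for every sufficiently large $\kappa$ the following holds. There is a $\mu$-strongly convex function of $O(\kappa^{3/4})$ variables, with $\kappa\mu$-Lipschitz gradient and minimum value $0$, and a point $z^1$ with $f(z^1)>0$, such that every sequence*
$$z^{j+1}=z^j-t_j\nabla f(z^j),\qquad t_j>0,\qquad f(z^{j+1})\le f(z^j),$$
*satisfies $f(z^j)\ge\frac15f(z^1)$ for all $j\le\eta\kappa^{3/4}$.*

*Proof.* 1) Put $\delta=2/\sqrt\kappa$ and $N=\lfloor\eta_1\delta^{-3/2}\rfloor$, where $\eta_1\in(0,1)$ is chosen below. Let $\lambda_0,\dots,\lambda_N$ be the extremal points of the Chebyshev polynomial $T_N$, transported affinely to $[1,1/\delta]$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Let $\pi$ be smooth and compactly supported, with $\pi(r)=r$ on $[-1,1]$. With $k$ ranging over the integers in $[8/\delta-1,16/\delta+1]$, put
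$$q(r)=\frac{r^2}2+\frac{[\,|r|-\sqrt\delta\,]_+^2}{2\delta},\qquad R(x,w)=\alpha\delta\sum_k\beta(16x-k)\,\pi\Big(\frac{w_k}{\sqrt\delta}\Big),$$
$$f(x,w,y)=\frac{\delta x^2}2+\sum_kq(w_k)-R(x,w)+\frac12\sum_{i=0}^N\lambda_iy_i^2 .$$
For each $x$, at most two indices satisfy $|16x-k|<1$. We call these *active*. So for a small absolute $\alpha\in(0,1)$ we have $|R|\le\delta$ and $|\partial_xR|\le\delta$, and the second derivative of $R$ in a direction $(\xi,v)$ is at most $\frac12(\delta\xi^2+\|v\|^2)$ in modulus.

It follows that $f$ is $\frac\delta2$-strongly convex with $\frac2\delta$-Lipschitz gradient. Its minimizer is $0$, since $R$ vanishes near $x=0$. Start at $x=1/\delta$, $w=0$, $y_i=\delta^2$. Then $f(z^1)\le\frac1{2\delta}+1$.

2) Suppose that $x^1,\dots,x^l\ge\frac1{2\delta}>x^{l+1}$ for some $l\le N$. At the first $l$ iterates, $x$ decreases and $\frac14\le\partial_xf\le2$. We claim that $t_1,\dots,t_l$ are bounded by an absolute constant $\tau$ which does not depend on $\eta_1$.

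A coordinate $w_k$ stays zero until $k$ becomes active. If $k$ is active at $z^j$, then $x$ has moved by less than $\frac18$ since the first iterate at which $k$ was active. So the steplengths used in between sum to at most $\frac12$. These steps have the form
$$w_k^+=(1-t)w_k+t\alpha\sqrt\delta\,\beta(16x-k).$$
By induction, $0\le w_k\le\frac12\alpha\sqrt\delta$ at $z^j$.

Some active index has $\beta(16x^j-k)=1$, and for it $w_k^{j+1}\ge\frac12t_j\alpha\sqrt\delta$. Now assume $t_j\ge2$. Since $q'(r)/r\ge1$ and $\lambda_i\ge1$, no inactive $w_k$ and no $y_i$ decreases in modulus. Before the step, the active coordinates contribute at most $\delta$ to $\sum q(w_k)$. The term $\frac12\delta x^2$ decreases by at most $2t_j$, and $R$ changes by at most $2\delta$. Therefore
$$0\ge f(z^{j+1})-f(z^j)\ge\tfrac12\big[\tfrac12\alpha t_j-1\big]_+^2-2t_j-3\delta ,$$
which proves the claim.

3) Let $p(\lambda)=\prod_{j\le l}(1-t_j\lambda)$. Then $y_i^{l+1}=\delta^2p(\lambda_i)$. Monotonicity gives $|y_i^{l+1}|\le1/\delta$ for small $\delta$, so $|p(\lambda_i)|\le\delta^{-3}$.

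At $-1$, the Lagrange polynomials of the nodes $\lambda_i$ alternate in sign, as do the values of the Chebyshev polynomial at these nodes. Since $\deg p\le N$, interpolation gives
$$p(-1)\le\delta^{-3}\,T_N\Big(1+\frac{4\delta}{1-\delta}\Big)\le\delta^{-3}e^{4N\sqrt\delta}.$$
On the other hand, $\sum_{j\le l}t_j\ge\frac1{4\delta}$ and $\log(1+t_j)\ge t_j/(1+\tau)$. Hence
$$\frac1{4(1+\tau)\delta}\le\log p(-1)\le3\log\frac1\delta+\frac{4\eta_1}\delta .$$
This is false for $\eta_1=1/(32(1+\tau))$ and small $\delta$. So $x^j\ge\frac1{2\delta}$ for all $j\le N+1$, and then $f(z^j)\ge\frac1{8\delta}-\delta\ge\frac15f(z^1)$. ∎

*Remark 3.* The bounds of section 4 are sharp by (3). We do not claim that the exponents $\frac13$ and $\frac34$ for convex functions are optimal. Our constructions do not cover dimensions two and three, or real analytic objectives.

## References

1. P.A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
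2. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Annals of the Institute of Statistical Mathematics*, 11:1–16, 1959.
3. J.M. Altschuler, P.A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 72(2), 2025.
4. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Mathematical Programming*, 116:5–16, 2009.
5. *Adaptive gradient descent breaks the silver rate.* Preprint, arXiv:2612.38130, 2026.
6. D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024. See also [7].
7. D. Davis, D. Drusvyatskiy. A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity. arXiv:2604.13393, 2026.
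8. L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 23(4):707–716, 1986.
9. Y. Jeong, Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
10. J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: efficient gradient methods for objectives with multiple scales. arXiv:2111.03137, 2021.
11. K. Liu, Y. Ye. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873, 2026.
12. A.S. Nemirovsky, D.B. Yudin. *Problem complexity and method efficiency in optimization*. Wiley, 1983.
13. D. Noll, A. Rondepierre. Convergence of linesearch and trust-region methods using the Kurdyka-Łojasiewicz inequality. In *Computational and Analytical Mathematics*. Springer, 2013.
14. M. Raydan. The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem. *SIAM Journal on Optimization*, 7(1):26–33, 1997.
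15. C.-E. Tsai, I. Fatkhullin, L. Zhang, N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.
16. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. In *Conference on Learning Theory*, 2023.
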